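# Accelerated mirror descent with large learning rates: a sharp threshold and the polyhedral case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated mirror descent has the rate $\mathcal O(1/k^2)$ when its learning rate satisfies $h\le 1/(L_fL_\chi)$, where $L_f$ and $L_\chi$ are the Lipschitz constants of the gradient and of the mirror map. We ask what happens to the rate when this restriction is violated. We show that the restriction is sharp, although linear stability would allow a factor $4/3$: for any larger $h$ there is a strongly convex problem in $\mathbb R^7$ where the error is of exact order $1/k$. On polytopes, however, the rate $\mathcal O(1/k^2)$ holds for *every* $h>0$ for a class of twice continuously differentiable objectives that contains all convex quadratics and the logistic loss. Neither strict complementarity nor uniqueness of the minimizer is needed. This second result fails, even on the simplex, if the gradient is merely Lipschitz.

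**Keywords:** Lyapunov function, mirror map, probability simplex, accelerated methods, nonlinear stability

## 1 Introduction

Many tasks in statistics and machine learning lead to the problem
$$\min_{x\in\mathcal X}f(x),$$
with $\mathcal X\subset\mathbb R^d$ compact and convex and $f$ convex with an $L_f$-Lipschitz gradient. Dobson, Sanz-Serna and Zygalakis [3] studied an accelerated mirror descent algorithm (AMD) for this problem. It is an additive Runge–Kutta discretization of the ODE in [5], and its primal form is among the methods of Tseng [10]. They proved an $\mathcal O(1/k^2)$ rate for $h\le1/(L_fL_\chi)$, including for minimizers on the boundary.

In one of their experiments, a quadratic on the simplex, AMD keeps this rate when $h$ is more than a hundred times the proved bound [3, Section 5.1.3]. They attribute this to the small curvature near the minimizer, which suggests that the true threshold lies further out. We ask whether there is a threshold at all.

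Several earlier results bear on this question. As $h\to\infty$, AMD formally becomes Lan's primal–dual averaging Frank–Wolfe method, which has the rate $\mathcal O(1/k)$ [6]. On polytopes, rates $\mathcal O(1/k^2)$ have been obtained for this variant and for plain Frank–Wolfe with predetermined steps, under strong convexity and strict complementarity or similar conditions [1, 7, 11]. For a quadratic on an interval, the limiting recursion is the double-loop sigma–delta modulator [2], and the stability of such scalar schemes is well studied, see e.g. [13]. Gradient descent tolerates arbitrarily large steps in separable logistic regression, because it eventually enters a region where the step is stable [12]. For AMD the step may remain unstable forever.

In this work we prove three results which, to our knowledge, are new.

* The bound $h\le 1/(L_fL_\chi)$ cannot be enlarged by any factor, even when the mirror map is a Euclidean projection. The worst-case rate drops from $1/k^2$ to $1/k$ as soon as the bound is exceeded (Theorem 1).
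* On polytopes there is no threshold for objectives $F(Bx)+\langle\ell,x\rangle$ with $\nabla^2F$ continuous and positive definite (Theorem 2). This covers the experiment in [3], and also the Frank–Wolfe limit without strict complementarity.
* In the last statement it is not enough that $F$ be strongly convex with Lipschitz gradient (Theorem 3).

The counterexamples prescribe an orbit and recover the objective by convex interpolation [9]. Goujaud, Taylor and Dieuleveut [4] used this idea to build cycles of the heavy-ball method, and we borrow their roots of unity in Section 4.4. A cycle alone does not spoil the rate of AMD, so we use a fast cycle to feed energy into a slow spiral.

Section 2 collects some preliminaries. Section 3 proves the sharpness of the bound, and Section 4 deals with polytopes.

## 2 AMD with an arbitrary learning rate

We endow $\mathbb R^d$ with an arbitrary norm. The mirror map is $\chi=\nabla\psi^\star$, where $\psi$ is closed and strongly convex with domain $\mathcal X$, and $L_\chi$ is its Lipschitz constant. We write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$, and $x^\star$ is a minimizer, with value $f^\star$. The letters $c,C$ denote positive constants that may change from line to line.

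As in the experiments of [3], we take $\gamma_0=1$ and $\gamma_k^2-\gamma_k=\gamma_{k-1}^2$ with $\gamma_k\geq 1$. Then $\gamma_k=k/2+\mathcal O(\log k)$ and $\gamma_k-\gamma_{k-1}=1/2+\mathcal O(1/k)$. Starting from $x_0\in\mathcal X$ and $\zeta_0$, and with $z_k=\chi(\zeta_k)$, AMD reads
$$y_k=x_k+\frac{z_k-x_k}{\gamma_k},\qquad \zeta_{k+1}=\zeta_k-h\gamma_k\nabla f(y_k),\qquad x_{k+1}=y_k+\frac{z_{k+1}-z_k}{\gamma_k}.\tag{1}$$
Put $A_k=\gamma_k^2-\gamma_k$, so that $A_{k+1}=A_k+\gamma_k=\gamma_k^2$. From (1),
$$A_{k+1}x_{k+1}=A_kx_k+\gamma_kz_{k+1},\qquad y_k-y_{k-1}=\frac{z_k-x_k}{\gamma_k}+\frac{z_k-z_{k-1}}{\gamma_{k-1}}.\tag{2}$$
Splitting $f$ into its linearization at a point $y$ and the remainder $D_f(\cdot,y)$, we get from the first relation
$$\begin{aligned}A_{k+1}\big(f(x_{k+1})-f^\star\big)&-A_k\big(f(x_k)-f^\star\big)=\gamma_k\langle\nabla f(y),z_{k+1}-x^\star\rangle\\&+A_{k+1}D_f(x_{k+1},y)-A_kD_f(x_k,y)-\gamma_kD_f(x^\star,y).\end{aligned}\tag{3}$$
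The following bound is a routine variant of the arguments in [3, 6].

**Proposition 1.** *For every $h>0$, $f(x_k)-f^\star=\mathcal O(1/k)$. If $h\le1/(L_fL_\chi)$, the rate is $\mathcal O(1/k^2)$.*

*Proof.* Let $V_k=hA_k(f(x_k)-f^\star)+[\psi^\star(\zeta_k)-\langle\zeta_k,x^\star\rangle+\psi(x^\star)]$, where the bracket is nonnegative. By (3) with $y=y_k$,
$$V_{k+1}-V_k\le hA_{k+1}D_f(x_{k+1},y_k)-D_{\psi^\star}(\zeta_k,\zeta_{k+1})\le\tfrac12\big(hL_f-L_\chi^{-1}\big)\|z_{k+1}-z_k\|^2 .$$
Now sum over $k$ and use that $\mathcal X$ is bounded. ∎

**Remark 1.** For $f(x)=\lambda x^2/2$ on the real line and $\chi$ the identity, (1) tends as $k\to\infty$ to the recursion $x_{k+1}=(1-h\lambda)(2x_k-x_{k-1})$. This is stable for $0<h\lambda<4/3$ and unstable for $h\lambda>4/3$. We shall see that linear stability is neither sufficient nor necessary for acceleration.

## 3 Sharpness of the restriction on the learning rate

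In this section the norm is Euclidean and is denoted by $|\cdot|$. By rescaling $f$ we take $h=1$.

### 3.1 Prescribing an orbit

Any sequence $\zeta_k$ determines $z_k=\chi(\zeta_k)$, and then $x_k$ and $y_k$ through (1) with $x_0=z_0$. These form an orbit of AMD precisely when $\nabla f(y_k)=\nabla_k$, where
$$\nabla_k=(\zeta_k-\zeta_{k+1})/\gamma_k .$$
We split $y_k=(y_k',y_k'')$, with $y'_k\in\mathbb R^4$ the *slow* part. Given $L\ge1$ and a symmetric matrix $0\prec H\prec L\,\mathrm{Id}$, set $f_k=\frac12\langle Hy_k',y_k'\rangle$ and
$$S_{j,k}=f_j-f_k-\langle\nabla_k,y_j-y_k\rangle-\frac1{2L}|\nabla_j-\nabla_k|^2 .$$
We use the interpolation theorem [9, Theorem 4]. For $0\le\mu_0<L$, there is an $L$-smooth, $\mu_0$-strongly convex function with values $f_k$ and gradients $\nabla_k$ at the points $y_k$ if and only if
$$S_{j,k}\ge\frac{\mu_0}{2(1-\mu_0/L)}\Big|y_j-y_k-\frac{\nabla_j-\nabla_k}{L}\Big|^2\quad\text{for all }j,k.\tag{4}$$
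This result passes from finite to countable families by the Arzelà–Ascoli theorem.

By a *loop* we mean a periodic map $\Lambda:\mathbb R\to\mathbb R^2$ that induces a bi-Lipschitz parameterization of the unit circle of some norm. Since $|p\sqrt2-q|\ge c/p$ for all integers $p\ge1$ and $q$, for every loop and every $\Omega>0$ we have
$$|\Lambda(\Omega\sqrt j)-\Lambda(\Omega\sqrt k)|+|\Lambda(\Omega\sqrt{2j})-\Lambda(\Omega\sqrt{2k})|\ge c\min(r,1/r),\qquad r=|\sqrt j-\sqrt k|.\tag{5}$$

**Lemma 1.** *Let $\chi_0:\mathbb R\to[-1,1]$ be either $\tanh$ or the projection. Suppose that:*

1. *$y_k'=k^{-1/2}\big(c_1\Lambda(\Omega\sqrt k),\,c_2\Lambda(\Omega\sqrt{2k})\big)+\mathcal O(1/k)$ for a loop $\Lambda$ and constants $c_1,c_2,\Omega>0$.*
2. *$\nabla_k=(Hy_k',0)+\mathcal O(1/k)$, and $|y_j''-y_k''|\le C(k^{-1/2}-j^{-1/2}+1/k)$ for $j>k\geq 1$.*
3. *$\liminf_{k\to\infty}\gamma_k^2S_{k+n,k}>0$ for each integer $n\ne0$.*

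*Then, after appending finitely many coordinates with mirror map $\chi_0$, the sequences become an orbit of AMD for an $L$-smooth, strongly convex $f$, and $f(x_k)-f^\star\ge c/k$ for all large $k$. If $\chi_0$ is the projection, one appended coordinate, ranging in a larger interval, is enough.*

*Proof.* For $j>k$, the first hypothesis and (5) give
$$|y_j'-y_k'|\ge c(k^{-1/2}-j^{-1/2})+cj^{-1/2}\min(r,1/r)-C/k.\tag{6}$$
Multiply by $k$. The first two terms then add up to at least $c\sqrt k/2$ if $j\ge4k$. If $j\le4k$, they add up to at least $c(j-k)/6$ when $r\le1$, and to at least $c(r+\sqrt k/r)/2\ge ck^{1/4}$ when $r\ge1$. Hence
$$k|y_j'-y_k'|\ge c\min(j-k,k^{1/4})-C.\tag{7}$$

Now take $j\ne k$ in either order, and put $m=\min(j,k)$ and $Y=|y_j'-y_k'|$. The second hypothesis, (6) and $H-H^2/L\succ0$ yield
$$|y_j-y_k|\le C(Y+1/m),\qquad S_{j,k}\ge cY^2-C(Y+1/m)/m .$$
By (7), it follows that
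$$S_{j,k}\ge c|y_j-y_k|^2\tag{8}$$
whenever $m$ and $|j-k|$ are both large. For the finitely many remaining values of $j-k$, (2) gives $|y_j-y_k|=\mathcal O(1/m)$, so the third hypothesis implies (8) for large $m$. Thus (8) holds whenever $m\ge k_1$, for some $k_1$.

To deal with $m<k_1$, run scalar AMD with mirror map $\chi_0$ on $(x+2)^2/20$, from $x_0=\zeta_0=0$. Its sequence $z_k$ is nonincreasing with $z_2<z_1<z_0$. By (2), its gradient evaluation points $\tilde y_k$ decrease strictly. So $|\tilde y_j-\tilde y_k|$ is bounded away from zero for $j\neq k$, $m<k_1$.

Append $M$ copies of this orbit and add their objective values to $f_k$. This adds $M(\tilde y_j-\tilde y_k)^2$ to $|y_j-y_k|^2$, and at least $9/200$ times that amount to $S_{j,k}$. The original quantities are bounded, so for large $M$ the bound (8) holds for all $j,k$, with a new $c$. For the projection, the copies may be replaced by a single one dilated by $\sqrt M$.

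From $S_{j,k}+S_{k,j}\ge0$ we get $|\nabla_j-\nabla_k|\le L|y_j-y_k|$. Therefore (8) implies (4) for some $\mu_0>0$, which provides $f$. By Proposition 1 and strong convexity, $x_k\to x^\star$, so the slow part of $x^\star$ vanishes. Since $x_k'=y_k'+\mathcal O(1/k)$, we conclude that $f(x_k)-f^\star\ge\frac{\mu_0}2|x_k'|^2\ge c/k$. ∎

### 3.2 Loss of acceleration

The Euclidean projection onto $\mathcal X$ is a mirror map with $L_\chi=1$, so with it AMD accelerates for $h\le 1/L_f$.

**Theorem 1.** *Let $L>0$ and $h>1/L$. There are a compact convex set $\mathcal X\subset\mathbb R^7$, an $L$-smooth strongly convex function $f$ and a point $x_0=\zeta_0\in\mathcal X$ such that AMD, with $\chi$ the Euclidean projection onto $\mathcal X$, satisfies*
$$\frac ck\le f(x_k)-f^\star\le\frac Ck\qquad\text{for all large }k.$$

*Proof.* The upper bound is Proposition 1. For the lower bound, rescale so that $h=1<L$, and set
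$$\eta=1-\frac1L,\quad\epsilon=\frac{\eta}{100},\quad\sigma=2\epsilon^2,\quad\tau=\frac{2-\eta}6,\quad\Omega_l=\sqrt{l/\epsilon},\quad e_{k,l}=\exp(2\mathrm i\Omega_l\sqrt k),\quad l=1,2.$$
Note that $\sigma\Omega_1^2=2\epsilon$ and $\sigma\Omega_2^2=4\epsilon$. With a constant $K$ to be chosen and $\alpha_k=(1-K^2/(2k))^{1/2}$, define vectors in $\mathbb C^2\times\mathbb R=\mathbb R^5$ by
$$s_k=\big(\alpha_ke_{k,1},\ \alpha_ke_{k,2},\ K/\sqrt k\big),\qquad t_k=\mathrm i\sigma\tau\sqrt k\,\big(\Omega_1e_{k,1},\ \Omega_2e_{k,2},\ 0\big).$$
Then $|s_k|^2=2$ and $t_k\perp s_k$. For $k\ge k_0$, where $k_0\ge K^2$ is also to be chosen, put
$$z_k=\big(s_k,\ (-1)^k\sqrt\epsilon\big),\qquad\zeta_k=\big((1+\sigma k)s_k+t_k,\ \tfrac12(-1)^k\sqrt\epsilon\big).$$
For $k<k_0$ put $z_k=\zeta_k=0$. Below, $[n]$ is $1$ for odd $n$ and $0$ for even $n$.

*Part 1: the constraint set.* We show that $z_k$ is the projection of $\zeta_k$ onto the closed convex hull of all the $z_j$. This means that
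$$P_{j,k}:=\langle\zeta_k-z_k,z_k-z_j\rangle\ge0\quad\text{for all }j,k.$$
For $k<k_0$ this is trivial. For $j<k_0\le k$ we have $P_{j,k}=2\sigma k-\epsilon/2$, which is positive if $k_0$ is large. For $j,k\ge k_0$, with $X=\sqrt k\,|s_k-s_j|$,
$$P_{j,k}=\tfrac\sigma2X^2+\langle t_k,s_k-s_j\rangle-\epsilon[j-k]\ge\tfrac\sigma2X^2-CX-\epsilon .$$
Thus $P_{j,k}>0$ once $X\ge X_0$, with $X_0$ independent of $K$. By (5), with $c$ independent of $K$,
$$X^2\ge c^2k\min(r,1/r)^2+K^2r^2/j .$$
If $j\ge4k$, then $X\ge K/2$. If $j\le4k$, then $X^2\ge cK$ when $r\ge1$, and $X\ge c|j-k|/3$ when $r\le1$. Fixing $K$ large therefore settles all but finitely many values of $n=j-k$.

For fixed $n\ne0$ we have $\sqrt k(s_{k+n}-s_k)=\mathrm in(\Omega_1e_{k,1},\Omega_2e_{k,2},0)+o(1)$. Hence
$$\lim_{k\to\infty}P_{k+n,k}=\epsilon\big(3n^2-(2-\eta)n-[n]\big)\ge\epsilon\eta n^2>0,$$
and a large $k_0$ settles the remaining values.

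*Part 2: the slow variables.* These are the two complex coordinates. Fix one of them and drop the index $l$. The definition of $\zeta_k$ gives
$$\gamma_k\nabla_k=\sigma\Omega^2e_k\Big(\frac{\sqrt k}{\mathrm i\Omega}+\frac12+\tau-\frac1{\Omega^2}\Big)+o(1).$$
By (2), $q_k=\gamma_{k-1}x_k$ satisfies $q_{k+1}=\beta_kq_k+\alpha_{k+1}e_{k+1}$ with $\beta_k=\gamma_{k-1}/\gamma_k$. Here
$$\beta_k\frac{e_k}{e_{k+1}}=1-\frac{\mathrm i\Omega}{\sqrt k}-\frac{1+\Omega^2/2}k+\frac{\mathrm{const}}{k^{3/2}}+\mathcal O\Big(\frac{\log k}{k^2}\Big).$$
Substitute the trial solution
$$\tilde q_k=e_k\Big(\frac{\sqrt k}{\mathrm i\Omega}+\frac12+\frac3{2\Omega^2}+\frac a{\sqrt k}\Big).$$
The terms of orders $1$ and $k^{-1/2}$ cancel. The constant $a$ enters the term of order $1/k$ as $\mathrm i\Omega a$, so it can be chosen to cancel that term too. The residual is then $\mathcal O(k^{-3/2}\log k)$. Multiplying by $\gamma_k$ and summing shows that $q_k-\tilde q_k=o(1)$. Since $\gamma_ky_k=\beta_kq_k+\alpha_ke_k$, we obtain
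$$\gamma_ky_k=e_k\Big(\frac{\sqrt k}{\mathrm i\Omega}+\frac32+\frac3{2\Omega^2}\Big)+o(1),\qquad\gamma_k\big(\nabla_k-\sigma\Omega^2y_k\big)=-\sigma\Big((1-\tau)\Omega^2+\frac52\Big)e_k+o(1).\tag{9}$$

*Part 3: the objective.* We apply Lemma 1 with $H$ equal to $2\epsilon$ on the first complex coordinate and $4\epsilon$ on the second. The first hypothesis follows from (9).

In the fifth coordinate $x_k=\mathcal O(k^{-1/2})$, and both $y_k-y_{k-1}$ and $\nabla_k$ are $\mathcal O(k^{-3/2})$. In the sixth, $x_k$ and $y_k$ are $\mathcal O(1/k)$, and $\gamma_k\nabla_k=(-1)^k\sqrt\epsilon$. Together with (9), this gives the second hypothesis.

By (2), for fixed $n$,
$$\gamma_k(y_{k+n}-y_k)=\big(ne_{k,1},\ ne_{k,2},\ 0,\ -3[n](-1)^k\sqrt\epsilon\big)+o(1).$$
Using (9) and $3-2/L=1+2\eta$, we find
$$\lim_{k\to\infty}\gamma_k^2S_{k+n,k}=\epsilon\Big(3n^2+(4+\eta)n+(1+2\eta)[n]\Big)+10\epsilon^2\Big(n-\frac{n^2}L\Big).$$
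The first bracket equals $\eta$ at $n=-1$ and is at least $n^2/2$ for every other $n\neq 0$. So the limit is at least $\epsilon n^2(\eta/2-20\epsilon)>0$, which is the third hypothesis. Lemma 1, with one appended coordinate, concludes the proof. ∎

## 4 Acceleration for every learning rate on polytopes

### 4.1 Setting and result

**Assumption 1.** The set $\mathcal X$ is the convex hull of points $v_1,\dots,v_p$. There is a nonincreasing integrable function $\varrho:[0,\infty)\to[0,1]$ such that, for each $\zeta$, the point $\chi(\zeta)$ is a convex combination $\sum_iw_iv_i$ with
$$w_i\le\varrho\Big(\max_j\langle\zeta,v_j-v_i\rangle\Big).$$

This holds in the following cases.

* *The simplex and the hypercube*, with the entropic mirror maps of [3]. One may take $w_i$ proportional to $\exp\langle\zeta,v_i\rangle$ and $\varrho(t)=e^{-t}$.
* *Euclidean projection onto any polytope.* If $w_i>0$, then $\langle\zeta-\chi(\zeta),v_j-v_i\rangle\le0$ for all $j$. So $\varrho$ may be the indicator of a bounded interval.
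* *The Frank–Wolfe limit*, where $\chi(\zeta)$ is any maximizer of $\langle\zeta,\cdot\rangle$ over $\mathcal X$. This is not a Lipschitz mirror map, but the proof below uses no property of $\chi$ other than Assumption 1.

**Assumption 2.** $f(x)=F(Bx)+\langle\ell,x\rangle$, where $B$ is any matrix and $F$ has a continuous, positive definite Hessian on an open convex set containing $B\mathcal X$.

This structure is familiar from the work of Luo and Tseng [8]. It includes all convex quadratics and the empirical logistic loss.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Then, for every $h>0$, every $x_0\in\mathcal X$ and every $\zeta_0$, the iteration (1) satisfies*
$$f(x_k)-f^\star=\mathcal O(1/k^2).$$

The proof occupies the rest of this subsection and the next two. We show that a Lyapunov function decays on average, except at certain "calm" steps, and we control those steps with a second function.

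Replace $x_0$ and the $z_k$ by their weight vectors, $\zeta_k$ by $(\langle\zeta_k,v_i\rangle)_i$, and $f$ by $w\mapsto hf(\sum_i w_iv_i)$. We may then assume that $\mathcal X$ is the simplex $\Delta\subset\mathbb R^d$, that (1) holds with $h=1$, and that
$$z_{k,i}\le\varrho(\delta_{k,i}),\qquad\delta_{k,i}:=\max_j\zeta_{k,j}-\zeta_{k,i}.$$
In particular $z_{k,i}\delta_{k,i}\le\Gamma:=\int_0^\infty\varrho$.

Choose a minimizer $x^\star$ whose support $I$ contains the supports of all minimizers. With $e_i$ the coordinate vectors, put
$$a_i=B(e_i-x^\star),\quad u(x)=\sum_ix_ia_i,\quad\lambda_i=\langle\nabla f(x^\star),e_i-x^\star\rangle,\quad G(u)=D_F(Bx^\star+u,Bx^\star).$$
Then $\lambda\ge0$, $\lambda_i=0$ for $i\in I$, $u(x^\star)=0$, and on $\Delta$
$$f(x)-f^\star=\langle\lambda,x\rangle+G(u(x)).$$
On the space of the variable $u$ we use the inner product for which $\nabla^2G(0)=\mathrm{Id}$.

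Define
$$E_k=A_k\big(f(x_k)-f^\star\big)+\langle\delta_k,x^\star\rangle\ge0,\qquad\pi_k=E_{k+1}-E_k .$$
We have to show that $E_k$ is bounded. By (3), for some constant $C_0$,
$$\pi_k\le A_{k+1}D_f(x_{k+1},y_k)-A_kD_f(x_k,y_k)+\langle\delta_{k+1}-\delta_k,z_{k+1}\rangle\le C_0 .$$
Hence $f(x_k)\to f^\star$, so $u(x_k)$ and $u(y_k)$ tend to zero. Write $u_k=u(z_k)$ and $g_k=\gamma_k\nabla G(u(y_k))$. The continuity of $\nabla^2G$, together with (1) and (2), gives
$$\pi_k\le\tfrac12|u_{k+1}-u_k|^2-\tfrac12|u_k|^2+\langle\delta_{k+1}-\delta_k,z_{k+1}\rangle+o(1),\tag{10}$$
$$g_{k+1}-g_k=2u_{k+1}-u_k+o(1).\tag{11}$$
The differences $\theta^{ij}_k=\delta_{k,i}-\delta_{k,j}$ satisfy $\delta_{k,i}=\max_j\theta_k^{ij}$ and
$$\theta^{ij}_{k+1}-\theta_k^{ij}=\gamma_k(\lambda_i-\lambda_j)+\langle g_k,a_i-a_j\rangle.\tag{12}$$
By (11), *each sequence $\theta^{ij}_k$ has bounded second differences*.

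If $\lambda_i>0$, then (12) with $j\in I$ gives $\delta_{k,i}\ge\lambda_iA_k/2$ for large $k$. Since $\sum_k(A_{k+1}-A_k)\varrho(\lambda_iA_{k+1}/2)$ is finite, (2) shows that
$$A_k\langle\lambda,x_k\rangle\le C.\tag{13}$$

### 4.2 Decay on average

Call an index $k$ *$R$-calm* if $\delta_{k,i}\le R$ and $\delta_{k+1,i}\le R$ for all $i\in I$.

**Lemma 2.** *There is an integer $R\geq 1$ with the following property. If $k\ge R$, $k'-k\ge R$, and $[k,k')$ contains no $R$-calm index, then $E_{k'}-E_k\le-(k'-k)/R$.*

*Proof.* Suppose that for each $R=\nu\in\mathbb N$ the statement fails on an interval $[k_\nu,k_\nu')$.

*Part 1: a stationary limit.* We use the Krylov–Bogolyubov construction. The triples $(z_k,\delta_k,\pi_k)$ lie in the compact space $\mathcal K=\Delta\times[0,\infty]^d\times[-\infty,C_0]$. Extend them arbitrarily to $k<0$. Let $\mathbb P_\nu$ be the law on $\mathcal K^{\mathbb Z}$ of the sequence $(z_{k+n},\delta_{k+n},\pi_{k+n})_{n\in\mathbb Z}$, with $k$ uniform in $[k_\nu,k_\nu')$.

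A subsequence converges weakly to a shift-invariant law $\mathbb P$, whose coordinates we denote by $(\hat z_n,\hat\delta_n,\hat\pi_n)$. The mean of $\hat\pi_0$ under $\mathbb P_\nu$ exceeds $-1/\nu$, and $\hat\pi_0$ is continuous and bounded above. Therefore
$$\mathbb E\,\hat\pi_0\ge0.\tag{14}$$

Fix a point in the support of $\mathbb P$. It is a limit of shifts by indices $k\to\infty$ taken from the intervals $[k_\nu,k'_\nu)$, and limits below are along these indices. Let $J_n=\{i:\hat\delta_{n,i}<\infty\}$. This set is nonempty, $\hat z_n$ is supported on it, and $\lambda$ vanishes on it. Since the intervals contain no $\nu$-calm index,
$$I\not\subseteq J_0\cap J_1.\tag{15}$$

*Part 2: $J_n$ is almost surely constant.* Pass to a subsequence along which all $\theta^{ij}_{k+n}$ and all $\theta^{ij}_{k+1}-\theta^{ij}_k$ converge in $[-\infty,\infty]$. Recall that second differences are bounded. If $\theta^{ij}_{k+1}-\theta^{ij}_k$ has a finite limit, then $\lim\theta^{ij}_{k+n}=+\infty$ holds for all $n$ or for none. Otherwise $\lim\theta_{k+n}^{ij}$ is monotone in $n$.

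In both cases $\{n:\lim\theta^{ij}_{k+n}<+\infty\}$ is an interval. Intersecting over $j$, so is $\{n:i\in J_n\}$. Thus $J_n$ changes at most $2d$ times. By stationarity, $N\,\mathbb P(J_0\ne J_1)\le2d$ for every $N$. So almost surely $J_n=J$ for all $n$, and we assume this from now on.

*Part 3: indices outside $J$ do not contribute.* Take $i\notin J$, $j\in J$ and $\theta=\theta^{ij}$. For each fixed $N$, eventually
$$0\le\theta_{k+1-N}\le\theta_{k+1}-N(\theta_{k+1}-\theta_k)+CN^2 .$$
Here $\theta_{k+1}\to\infty$, while $\delta_{k,j}$ and $\delta_{k+1,j}$ stay bounded. Since $N$ is arbitrary, $\limsup(\delta_{k+1,i}-\delta_{k,i})/\delta_{k+1,i}\le0$. As $z_{k+1,i}\delta_{k+1,i}\le\Gamma$, passing to the limit in (10) gives, with $\hat u_n=u(\hat z_n)$,
$$\hat\pi_0\le\tfrac12|\hat u_1-\hat u_0|^2-\tfrac12|\hat u_0|^2+\sum_{i\in J}\hat z_{1,i}(\hat\delta_{1,i}-\hat\delta_{0,i}).\tag{16}$$

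*Part 4: the energy of the face $J$.* Let $a_J$ be the point of least norm in the affine hull of $\{a_i:i\in J\}$. For each $J$ fix a representation $a_J=\sum_{i\in J}t_ia_i$ with $\sum_{i\in J} t_i=1$. Then $w_n=\hat u_n-a_J$ lies in $W_J=\operatorname{span}\{a_i-a_j:i,j\in J\}$, and $a_J\perp W_J$.

By (12), the orthogonal projection of $g_{k+n}$ onto $W_J$ converges. Its limit $\hat g_n$ is a linear function of $(\hat\delta_{n+1,i}-\hat\delta_{n,i})_{i\in J}$. Put $q_n=\hat g_n-w_n$. From (11) and (12),
$$q_1=q_0+w_1,\qquad\sum_{i\in J}(\hat z_{1,i}-t_i)(\hat\delta_{1,i}-\hat\delta_{0,i})=\langle q_0+w_0,w_1\rangle .$$
It follows that the right-hand side of (16) equals
$$\hat E_1-\hat E_0-\tfrac12|a_J|^2,\qquad\text{where}\quad\hat E_n=\tfrac12|q_n|^2+\sum_{i\in J}t_i\hat\delta_{n,i}.$$

The variables $\hat E_0$ and $\hat E_1$ are finite and have the same law. Their difference is bounded above, as is the right-hand side of (16). If both are truncated to $[-N,N]$, the positive and negative parts of their difference have equal means. Letting $N\to\infty$, monotone convergence gives $\mathbb E(\hat E_1-\hat E_0)=0$. So (14) and (16) force $a_J=0$ almost surely.

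When $a_J=0$, (12) shows that $\sum_{i\in J}t_i\delta_{k,i}-\sum_{i\in I}x_i^\star\delta_{k,i}$ does not depend on $k$. The first sum has a finite limit, hence so does the second. Therefore $I\subseteq J$, which contradicts (15). ∎

### 4.3 The calm steps

All statements in this subsection concern sufficiently large $k$. Multiplying $G(u)-|u|^2/2$ by a cutoff at a small enough scale, we may assume that $\frac12\mathrm{Id}\preceq\nabla^2G\preceq2\,\mathrm{Id}$ on the whole space. This does not affect the late iterates.

Let $W=\operatorname{span}\{a_i:i\in I\}$, which equals $W_I$ because $u(x^\star)=0$, and let $\Pi$ be the orthogonal projection onto $W$. Define
$$\bar G(u)=\min_{w\in W}G(u+w),\qquad\bar f(x)=\langle\lambda,x\rangle+\bar G(u(x)),\qquad U_k=A_k\bar f(x_k)\le E_k.$$
The function $\bar G$ is invariant under translations in $W$, has a $2$-Lipschitz gradient, and is $\frac12$-strongly convex on $W^\perp$. The minimizing $w$ has $|w|\le2|\Pi\nabla G(u)|$. Consequently $D_{\bar G}(0,u)\ge\bar G(u)/4$ and
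$$0\le G-\bar G\le4|\Pi\nabla G|^2,\qquad|\nabla G-\nabla\bar G|\le4|\Pi\nabla G|.\tag{17}$$

Let $m(x)=\sum_{i\notin I}x_i$. On $\Delta$ we have the Hoffman-type bound
$$m(x)\le C\big(\langle\lambda,x\rangle+\operatorname{dist}(u(x),W)\big).$$
Indeed, both sides are positively homogeneous functions of $(x_i)_{i\notin I}\ge0$ alone. Suppose the right side vanished at a nonzero argument. We could then choose $(x_i)_{i\in I}$ so that $u(x)=0$, add a large multiple of $x^\star$, and normalize. This would give a minimizer not supported in $I$, which is impossible. The bound follows by compactness.

Set $\xi_k=\gamma_{k-1}m(x_k)$. The last bound and (2) give
$$\xi_k\le C\sqrt{U_k},\qquad m(x_k)\to0,\qquad0\le m(z_{k+1})\le\xi_{k+1}-\xi_k+m(x_k).\tag{18}$$
Finally, let $b_{k,i}=\gamma_{k-1}\big(\lambda_i+\langle\nabla\bar G(u(x_k)),a_i\rangle\big)$, which vanishes for $i\in I$.

If $k$ is $R$-calm, then (12) bounds $|\Pi g_k|$ in terms of $R$. Moreover $x_k$ and $x_{k+1}$ are within $\mathcal O(1/\gamma_k)$ of $y_k$. So by (17), for each $R$ there is a constant $C_R$ such that at $R$-calm indices
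$$E_k-U_k\le C_R,\qquad|b_{k+1,i}-(\delta_{k+1,i}-\delta_{k,i})|\le C_R\quad\text{for all }i.\tag{19}$$

**Lemma 3.** *For each $R'$ there are constants $M,C>0$ and numbers $\Theta_k\in[0,d\Gamma]$ such that $\Phi_k=U_k+\Theta_k-M\xi_k$ satisfies $\Phi_{k+1}\le\max(\Phi_k,C)$ at every large $R'$-calm index $k$.*

*Proof.* Apply (3) to $\bar f$ with $y=x_{k+1}$. By (13) and $D_{\bar G}(0,u)\ge\bar G(u)/4$,
$$U_{k+1}-U_k\le\sum_{i\notin I}b_{k+1,i}z_{k+1,i}-\frac{U_{k+1}-C}{4\gamma_k}.\tag{20}$$
Put $\omega(b)=\min\{1,(b-C_{R'})_+\}$ and
$$\Theta_k=\sum_{i\notin I}\omega(b_{k,i})\int_{\delta_{k,i}}^\infty\varrho .$$
We claim that
$$b_{k+1,i}z_{k+1,i}\le(C_{R'}+1)z_{k+1,i}+\omega(b_{k+1,i})\int_{\delta_{k,i}}^{\delta_{k+1,i}}\varrho .$$
The last term is nonnegative by (19), which settles the case $b_{k+1,i}\le C_{R'}+1$. In the other case $\omega=1$, and the claim follows from (19), the bound $z_{k+1,i}\le\varrho(\delta_{k+1,i})$ and the monotonicity of $\varrho$. The sum in (20) is therefore at most
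$$(C_{R'}+1)m(z_{k+1})+\Theta_k-\Theta_{k+1}+\Gamma\sum_{i\notin I}|\omega(b_{k+1,i})-\omega(b_{k,i})| .$$

If $\lambda_i>0$, then $b_{k,i}\to\infty$, so the corresponding difference eventually vanishes. If $\lambda_i=0$, then $|b_{k+1,i}-b_{k,i}|\le C(m(z_{k+1})+m(x_k))$. This is because $\nabla\bar G$ is Lipschitz, is invariant under $W$ and vanishes on $W$, while $\gamma_k(x_{k+1}-x_k)=z_{k+1}-x_k$.

Hence, for a suitable $M$, the sum in (20) is at most $\Theta_k-\Theta_{k+1}+M(m(z_{k+1})+m(x_k))$. Using (18) and $m(x_k)\le2m(x_{k+1})=2\xi_{k+1}/\gamma_k$, we get
$$\Phi_{k+1}-\Phi_k\le2Mm(x_k)-\frac{U_{k+1}-C}{4\gamma_k}\le\frac{C\sqrt{U_{k+1}}+C-U_{k+1}}{4\gamma_k}.$$
Either the right-hand side is nonpositive, or $U_{k+1}$, and with it $\Phi_{k+1}$, is below a fixed constant. ∎

*Proof of Theorem 2.* Take $R$ from Lemma 2. Since $E_k\ge0$, there are infinitely many $R$-calm indices. Let $k<k'$ be consecutive ones. By Lemma 2 and $\pi_k\le C_0$, there is $N$ such that $k'-k\ge N$ implies
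$$E_{k'}-E_k+C_R+d\Gamma\le-\frac{k'-k}{2R}.\tag{21}$$

Suppose first that $k'-k<N$. For $i\in I$, each $\theta^{ij}$ is at most $R$ at both $k$ and $k'$, and it has bounded second differences. So every index in $[k,k')$ is $R'$-calm, with $R'=R+CN^2$. Define $\Phi$ by Lemma 3 for this $R'$. Then $\Phi_{k'}\le\max(\Phi_k,C)$.

Suppose next that $k'-k\ge N$. By (18), (19) and (21),
$$\Phi_{k'}-\Phi_k\le-\frac{k'-k}{2R}+M\sum_{n=k}^{k'-1}m(x_n),$$
which is negative for large $k$.

Thus $\Phi_k$ is bounded above along the $R$-calm indices. By (18) so is $U_k$, and by (19) so is $E_k$. Between consecutive calm indices, Lemma 2 and $\pi_n\le C_0$ show that $E$ rises by at most $(R+1)C_0$ above its value at the earlier one. Hence $E_k$ is bounded. ∎

**Remark 2.** The order in Theorem 2 is exact on the simplex with the entropic mirror map whenever $\lambda\ne0$. Indeed, (2) gives $f(x_k)-f^\star\ge\langle\lambda,x_k\rangle\ge\langle\lambda,z_1\rangle/A_k$, and $z_1$ has positive entries. For such problems the learning rate can change the constant but not the exponent.

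### 4.4 The need for second derivatives

**Theorem 3.** *On a hypercube, and also on a simplex, with the entropic mirror map, there are an objective $f(x)=F(Bx)$ with $F$ strongly convex and $\nabla F$ Lipschitz, a learning rate, and initial data $x_0=\chi(\zeta_0)$, for which $f(x_k)-f^\star\ge c/k$ for all large $k$.*

*Proof.* After an affine change of variables, the hypercube is $[-1,1]^d$ and $\chi=\tanh$ componentwise. If the columns of $B$ are its vertices, then $\tanh\zeta=B\chi_\Delta(B^T\zeta)$, where $\chi_\Delta$ is the mirror map of the simplex. An orbit for $F$ on the hypercube therefore lifts to an orbit for $F\circ B$ on the simplex. So it is enough to verify the hypotheses of Lemma 1 on $[-1,1]^6$. We take $H=\mu\,\mathrm{Id}$, with $0<\mu\le1/4$ to be chosen last.

*Part 1: the slow variables.* Let $T(s)=(-1)^n\operatorname{dist}(s,\mathbb Z)$ for $n\le s\le n+1$. Then $s\mapsto(T(s),T(s+1/2))$ is a loop. We build one coordinate for each $\Omega\in\{1,\sqrt2\}$ and $\varphi\in\{0,1/2\}$.

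The function $Q(t)=(2\sqrt t/\Omega)\,T(\Omega\sqrt t+\varphi)$ has slopes $\pm1+\mathcal O(t^{-1/2})$ and zeros at $(n-\varphi)^2/\Omega^2$. Let $p_n$ be an even integer nearest to this zero, and let $k_n=(p_n+p_{n+1})/2$. For large $n$ and $t,k\in[k_{n-1},k_n]$, set
$$\tilde Q(t)=(-1)^n(t-p_n),\qquad\zeta_k=\frac\mu2(-1)^n(k-k_{n-1})(k_n-k).$$
Set $\zeta_k=0$ for the earlier indices. Then $\tilde Q$ is continuous, $\tilde Q=Q+\mathcal O(1)$, and
$$\gamma_k\nabla_k=\mu\big(Q(k)+\mathcal O(1)\big),\qquad z_k=\tilde Q(k+\tfrac12)-\tilde Q(k-\tfrac12)+\mathcal O\big(e^{-c\mu\sqrt k}\big).$$

The sum of $\tilde Q(j+\frac12)$ over $p_n\le j<p_{n+1}$ is $(-1)^n(p_{n+1}-p_n)^2/4=(-1)^nn^2/\Omega^4+\mathcal O(n)$. Hence the partial sums of $\tilde Q(j+\frac12)$ up to $k$ are $\mathcal O(k)$. Summation by parts in $A_kx_k=\sum_{j=1}^k\gamma_{j-1}z_j$ now gives
$$\gamma_ky_k=Q(k)+\mathcal O(1).$$
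The constants in these $\mathcal O(1)$ terms do not depend on $\mu$, once $k$ is large in terms of $\mu$. In particular, the first hypothesis of Lemma 1 holds.

Fix $n\neq 0$ and put $Y=\gamma_k|y'_{k+n}-y'_k|$. For large $k$, the slow variables contribute at least $\mu(Y^2/4-CY-C)$ to $\gamma_k^2S_{k+n,k}$. By (7), there are $C_1$ and $n_0$, independent of $\mu$ and of $L\geq1$, such that this contribution is eventually at least $-C_1\mu$ for each $n$, and at least $\mu$ if $|n|\ge n_0$.

*Part 2: the fast variables.* Take an odd $N>\max(n_0,2)$ and the primitive $N$-th root of unity $w=-e^{-\mathrm i\pi/N}$. Identify the last two coordinates with $\mathbb C$. In them put $z_k=bw^k$ for a small $b>0$, so that $\zeta_k$ is $N$-periodic and equals $bw^k+\mathcal O(b^3)$. Here $x_k$, $y_k$ and $\nabla_k$ are $\mathcal O(1/k)$, which completes the second hypothesis. By (2), in these coordinates
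$$-\gamma_k^2\langle\nabla_k,y_{k+n}-y_k\rangle=b^2\operatorname{Re}\big[(2-\bar w)(1-w^n)\big]+\mathcal O(b^4)+o(1).$$
If $N\nmid n$, the real part is positive, because $|\arg(2-\bar w)|<\pi/N$ and $|\arg(1-w^n)|\le\pi/2-\pi/N$.

Choose $b$ small and then $L$ large. By periodicity there is $c>0$ such that the fast variables eventually contribute at least $c$ to $\gamma_k^2S_{k+n,k}$ whenever $N\nmid n$. When $N\mid n$ their contribution tends to zero, but then $|n|\ge n_0$. Taking $\mu<c/C_1$ gives the third hypothesis, and Lemma 1 with $\chi_0=\tanh$ concludes the proof. ∎

**Remark 3.** The constant in Theorem 2 comes from a compactness argument and depends on the problem, the initial data and $h$. The theorem therefore does not identify the best learning rate. We also leave open whether Theorem 2 extends to curved sets, and the exact threshold for the entropic mirror map over all objectives with Lipschitz gradient. By Theorem 3, that threshold is finite in sufficiently high dimension.
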